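# The Inverse-Square Law for Label Noise in Active Learning Holds up to the Logarithm of the Pool Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Massart's noise condition with margin $h$, repeating the queries of a noiseless active learner multiplies its label count by about $1/h^2$. We prove a converse. For every class, every marginal and every pool of $N$ points, learning to accuracy $\varepsilon$ with constant confidence takes $\Omega(n_1/(h^2\log N))$ labels, where $n_1$ is the noiseless label complexity at accuracy $4\varepsilon$. The logarithm cannot be replaced by $(\log N)^{\alpha}$ for any $\alpha<1/2$. For exact identification on finite pools of unrestricted size, we show that the best universal lower bound is $n_1/h+\sqrt{n_1}/h^2$, up to logarithmic factors. The main tool is a curvature bound for an entropy-regularized Bayes risk. With a theorem of Ben-David and Blais, it also shows that randomized query complexity is multiplicative under composition, up to a factor logarithmic in the input length of the outer function.

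## 1 Introduction

A weak label is usually valued at the square of its margin. If each label is correct with probability $(1+h)/2$, then about $1/h^2$ of them can stand in for a clean one, and the same factor appears in the lower bounds of Raginsky and Rakhlin [13]. Those authors argue that $h$ should be kept as a free parameter. This raises a question that a bound for one hard class does not answer: when the class and the marginal are held fixed, how does the label complexity depend on $h$? A learner might spread many weak labels thinly over the pool and never determine any one of them. Can it then beat every noiseless strategy run with repetition?

We show that the gain is at most logarithmic in the size of the pool, after a constant-factor change in accuracy and confidence. We also show that on exponentially large pools the overhead of noise can fall from $1/h^2$ to $1/h$, even when the target must be identified exactly.

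**Noisy and noiseless labels.** Write $n_h$ for the label complexity at margin $h$, so that $n_1$ is the noiseless one. If labels can be requested repeatedly, majority voting gives $n_h=O(n_1\log n_1/h^2)$ [11, 12]. Whether the logarithm is needed at a fixed noise level is a classical topic in noisy computation [6, 8].

Our concern is the opposite inequality. Noiseless lower bounds are often proved by following a version space [4, 10]. Under noise no hypothesis is ever eliminated, so these arguments do not carry over directly.

**Composition of query problems.** Ben-David and Blais [3] studied algorithms that may read an input bit with bias $h$ at cost $h^2$. They showed that this model governs the randomized query complexity $\mathsf R$ of composed functions, and they disproved the conjecture $\mathsf R(\varphi\circ\psi)=\Omega(\mathsf R(\varphi)\mathsf R(\psi))$ for partial functions. Both sides of their counterexample are polylogarithmic in the input length $N$ of $\varphi$, which left open whether the loss can be polynomial in $N$. The general bound of Gavinsky, Lee, Santha and Sanyal [7] is $\Omega(\mathsf R(\varphi)\sqrt{\mathsf R(\psi)})$. We show that the loss is $O(\log N)$.

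**Comparison to earlier lower bounds.** The method of [13] gives a packing term and a term involving Alexander's capacity, each divided by $h^2$. The two terms are added, whereas the noiseless complexity can be about as large as their product. Hanneke and Yang [9] give bounds for every VC class in the worst case over marginals, and pose the case of a fixed marginal as an open problem.

For an arbitrary problem, standard arguments give $n_h=\Omega(n_1/h)$ and, for exact identification, $n_h=\Omega(\sqrt{n_1}/h^2)$. We know of no earlier general bound that keeps both the full factor $n_1$ and the full factor $1/h^2$ up to logarithms. Theorem 3 shows that any such bound must involve the pool.

## 2 Setup and main results

Let $\mathcal F$ be a class of measurable functions $\mathcal X\to\{0,1\}$, and let $\Pi$ be a known probability measure on $\mathcal X$. Write $\|f-g\|=\Pi(f\ne g)$. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant whose value may change.

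**Definition 1.** *A pool of size $N$ is a random $N$-tuple of points of $\mathcal X$ whose law does not depend on the target. An $n$-step scheme observes the pool, makes at most $n$ label requests for points in it, and outputs a classifier. Requests may be adaptive, randomized and repeated.*

An i.i.d. sample from $\Pi$ is a pool. So is a list of all points of a finite $\mathcal X$, which we call the *full pool*.

**Definition 2.** *Labels have margin $h\in(0,1]$ for a target $f^*\in\mathcal F$ if each request at $x$ independently returns $f^*(x)$ with a probability $(1+h_x)/2$, where $h_x\ge h$. We let $n_h(\varepsilon,\delta)$ be the least $n$ for which some $n$-step scheme has $\mathbb P(\|\hat f-f^*\|>\varepsilon)\le\delta$ for every such target and noise.*

An *identification problem* is one with finite $\mathcal X$, the full pool, $\Pi$ of full support, and $\varepsilon=0$.

**Theorem 1** (Inverse-square law). *For every $\mathcal F$, every $\Pi$, every pool of size $N$, every $\varepsilon\ge0$ and every $h\in(0,1]$,*
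$$n_h(\varepsilon,1/4)\ \ge\ \frac{n_1(4\varepsilon,1/3)}{C\,h^2\log 2N}.\tag{1}$$

**Remark 1.** The proof uses only the constant noise $h_x\equiv h$. The excess risk is then $h\|\hat f-f^*\|$, so (1) also applies to the criterion of [13]. In the other direction, a noiseless scheme never needs more than $N$ requests, so repetition gives $n_h(\varepsilon,1/3)\le Cn_1(\varepsilon,1/4)\log(2N)/h^2$.

**Remark 2.** Noiseless lower bounds now transfer as black boxes. For example, general halfspaces under the Gaussian marginal in $\mathbb R^d$ need $\tilde\Omega(d/(\varepsilon\log N))$ noiseless labels from an i.i.d. pool [5]. In the parameter range of that result, (1) gives $\tilde\Omega(d/(\varepsilon h^2\log^2N))$ noisy labels.

Theorem 1 follows from a simulation theorem in which the learner may also choose its annotator at each step.

**Definition 3.** *A priced scheme acts on an unknown $f\in\Omega\subseteq\{0,1\}^N$. At each step it adaptively chooses $i\in[N]$ and two distributions $P_0,P_1$ on a countable alphabet. It observes a fresh sample from $P_{f(i)}$ and pays*
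$$H^2(P_0,P_1)=\sum_y\big(\sqrt{P_0(y)}-\sqrt{P_1(y)}\big)^2.$$
*It stops almost surely and outputs an element of a finite set $\mathcal O$. Its cost is the maximum over $f\in\Omega$ of the expected total payment.*

A label with margin exactly $h$ has price $2(1-\sqrt{1-h^2})\le2h^2$.

**Theorem 2** (Simulation by clean labels). *For every priced scheme of cost at most $c>0$ and every integer $T\ge1$, there is a randomized decision tree making at most $T$ noiseless queries such that, for every $f\in\Omega$, the two output distributions are within total variation distance*
$$\frac CT\Big(c\log 2N+\sqrt{c\log 2|\mathcal O|}\Big).\tag{2}$$

**Corollary 1.** *If $\varphi$ is a partial or total Boolean function of $N$ bits and $\psi$ is any partial or total Boolean function, then*
$$\mathsf R(\varphi\circ\psi)=\Omega\big(\mathsf R(\varphi)\,\mathsf R(\psi)/\log 2N\big).$$

The last theorem describes what remains when the size of the pool is not restricted.

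**Theorem 3** (Large pools). *The following statements hold simultaneously for all $h\in(0,1]$.*

*(1) Every problem has $n_h(\varepsilon,1/4)\ge n_1(\varepsilon,1/3)/(12h)$. Every identification problem also has $n_h(0,1/4)\ge\sqrt{n_1(0,1/3)}/(16h^2)$.*

*(2) For every large integer $m$ there is a problem with a full pool of size $e^{O(m^2)}$ such that, for all $0\le\varepsilon<1/(20m)$,*
$$n_1(\varepsilon,1/3)>m,\qquad n_h(\varepsilon,1/4)\le C\Big(\frac mh+\frac{\log^2m}{h^2}\Big).$$

*(3) For every large integer $m$ there is an identification problem with*
$$n_1(0,1/3)>m,\qquad n_h(0,1/4)\le C\Big(\frac mh+\frac{\sqrt m\,\log^3m}{h^2}\Big).$$

**Remark 3.** Part (1) consists of standard arguments. Part (3) shows that one class attains both of its bounds at every noise level, up to a factor $\log^3m$.

Part (2) adapts the approximate index function of [3]. Taking $h=1/m$ shows that $\log 2N$ in (1) cannot be replaced by $(\log 2N)^\alpha$ with $\alpha<1/2$. We do not determine the best exponent in $[1/2,1]$.

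The second term of (2) is necessary by the example of [7]. Guessing $N/2+\Theta(\sqrt N)$ of the $N$ bits has cost $O(1)$ but takes $\Omega(\sqrt N)$ clean queries. We make no claim that the simulation is computationally efficient.

Section 3 constructs a potential function and bounds the effect of one observation on it. Section 4 deduces the results.

## 3 Decision-theoretic framework

A natural measure of progress is the number of clean queries still needed, as a function of the posterior. This function is concave, but it has kinks, and at a kink a label of margin $h$ can lower it by order $h$. We remove the kinks by replacing the minimum in Bellman's recursion with a soft minimum, as in maximum causal entropy control [15]. The difficulty is that every level of the recursion adds curvature. We show that the total curvature nevertheless has a bound independent of the depth.

**The potential.** Fix $\Omega$, $\mathcal O$, a loss $\ell:\Omega\times\mathcal O\to[0,1]$, an integer $1\le T\le N$ and a number $b\ge3$. Put
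$$B=b+\log 2N.$$
For a finite measure $\nu$ on $\Omega$, let $|\nu|$ be its mass and let $\nu^{x,y}$ be its restriction to $\{f:f(x)=y\}$.

An *action* is a query $x\in[N]$ or an output $o\in\mathcal O$. Set $W_0=0$, and for $1\le t\le T$ define
$$Q_t^x(\nu)=B|\nu|+W_{t-1}(\nu^{x,0})+W_{t-1}(\nu^{x,1}),$$
$$Q_t^o(\nu)=|\nu|\log 2|\mathcal O|+bT\sum_f\nu(f)\ell(f,o),$$
$$W_t(\nu)=-\log\sum_a e^{-Q_t^a(\nu)}\qquad\text{when }|\nu|=1,\tag{3}$$
where the sum is over all actions. Extend $W_t$ by $W_t(\lambda\nu)=\lambda W_t(\nu)$ for $\lambda\ge0$.

Let $\rho_t(\nu)$ be the least value of $\sum_f\nu(f)\ell(f,o(f))$ over maps $f\mapsto o(f)$ computed by decision trees of depth at most $t$.

**Lemma 1.** *The functions $W_t$ and $Q_t^a$ are continuous, concave and homogeneous. For $1\le t\le T$,*
$$W_{t-1}\le W_t\le Q_t^a,\qquad W_t\ge bt\rho_t.$$

*Proof.* The soft minimum is concave and nondecreasing in its arguments, and homogeneous extension preserves concavity and continuity. This gives the first assertion by induction. The bound $W_t\le Q_t^a$ is immediate from (3).

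Let $|\nu|=1$, so that $\rho_t(\nu)\le1$. If $W_{t-1}\ge b(t-1)\rho_{t-1}$, then
$$Q_t^x(\nu)\ge\log 2N+b+b(t-1)\rho_t(\nu)\ge\log2N+bt\rho_t(\nu).$$
Also $Q_t^o(\nu)\ge\log2|\mathcal O|+bt\rho_t(\nu)$. Substituting in (3) gives $W_t\ge bt\rho_t$. In particular $W_1\ge W_0$, and since the recursion is monotone, $W_t\ge W_{t-1}$ for all $t$. $\square$

**Curvature on average.** Fix a coordinate $i$. Let $\nu$ be a probability measure under which both values of $f(i)$ have positive probability. Write $\nu_y$ for $\nu$ conditioned on $f(i)=y$, and put
$$\nu_p=p\nu_1+(1-p)\nu_0,\qquad w(p)=W_t(\nu_p),\qquad\sigma=p(1-p).$$
Any observation of coordinate $i$ moves the posterior along this segment.

By induction on $t$, the map $(\lambda,\lambda')\mapsto W_t(\lambda\alpha+\lambda'\beta)$ is smooth on $(0,\infty)^2$ for any measures $\alpha,\beta$. Thus $w$ is smooth on $(0,1)$. Define
$$G(p,p')=w(p)+w'(p)(p'-p)-w(p'),\qquad g(s)=-\sigma^2w''(p)\ \text{ at }\ s=\log\frac p{1-p}.$$
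Both are nonnegative.

**Lemma 2.** *For $p\in(0,1)$, $p'\in[0,1]$ and $s\in\mathbb R$,*
$$G(p,p')\le B\Big(1+\frac{|p'-p|}{\sigma}\Big),\tag{4}$$
$$\int_0^\infty e^{-z}g(s+z)\,dz\le B.\tag{5}$$

*Proof.* The case $t=0$ is trivial. Otherwise let $u(p)=w(p)-pw(1)-(1-p)w(0)$. Concavity gives $u\ge0$. The inequalities $W_t\le Q_t^i$ and $W_{t-1}\le W_t$ give $u\le B$.

The tangent to $u$ at $p$ is nonnegative at $0$ and $1$, so
$$-\frac{B}{1-p}\le u'(p)\le\frac Bp.$$
Since $G(p,p')=u(p)+u'(p)(p'-p)-u(p')$, this proves (4).

For $p<p'<1$, the same bounds and Taylor's formula give
$$\int_p^{p'}(p'-r)\big(-w''(r)\big)\,dr=G(p,p')\le\frac Bp.$$
Let $p'\uparrow1$, and change variables to the point $r=r(z)$ with log-odds $s+z$. We obtain $\int_0^\infty (p/r)\,g(s+z)\,dz\le B$. Finally $p/r\ge e^{-z}$, because $\frac{d}{dz}\log r=1-r\le1$. $\square$

**Curvature at a point.** By (5), large curvature can occur only in a narrow spike. We exclude such spikes by bounding the third derivative in terms of the second, in the spirit of self-concordance [2].

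For $V=W_t$ or $V=Q_t^a$, define
$$\kappa[V](\nu)=-\frac{d^2}{d\lambda^2}V(\lambda\nu^{i,1}+\nu^{i,0})\Big|_{\lambda=1},\qquad
\zeta[V](\nu)=-\frac{d^3}{d\lambda^3}V(\lambda\nu^{i,1}+\nu^{i,0})\Big|_{\lambda=1}.$$
Both are homogeneous in $\nu$, and both vanish if $f(i)$ is constant under $\nu$. Concavity gives $\kappa[V]\ge0$.

Write $v(p)=V(\nu_p)$. At $\nu=\nu_p$, the function being differentiated is $M\,v(\lambda p/M)$ with $M=\lambda p+1-p$. Its second derivative is $\sigma^2v''(\lambda p/M)/M^3$. Hence
$$\kappa[V](\nu_p)=-\sigma^2v''(p),\qquad\zeta[V](\nu_p)=-\sigma^3v'''(p)-3p\,\kappa[V](\nu_p).\tag{6}$$

Let $\kappa_*$ be the supremum of $\kappa[W_t](\nu)$ over all $t\le T$ and all probability measures $\nu$.

**Lemma 3.** *We have $\kappa_*<\infty$. For every $t\le T$ and every probability measure $\nu$,*
$$|\zeta[W_t](\nu)|\le\big(3\sqrt{2\kappa_*}+6B+3\big)\,\kappa[W_t](\nu)+1.$$

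*Proof.* We may assume that $t\ge1$ and $\nu=\nu_p$ with $0<p<1$.

*One level.* Put
$$q_a(p)=Q_t^a(\nu_p),\qquad\pi_a=e^{w(p)-q_a(p)},\qquad Z_a=\sigma\big(w'(p)-q_a'(p)\big).$$
By (3), $\pi$ is a distribution on actions. Differentiating $-w=\log\sum_ae^{-q_a}$ three times gives $\mathbb E_\pi Z_a=0$ and
$$-\sigma^2w''=\mathbb E_\pi\big[-\sigma^2q_a''+Z_a^2\big],$$
$$-\sigma^3w'''=\mathbb E_\pi\big[-\sigma^3q_a'''-3Z_a\sigma^2q_a''+Z_a^3\big].$$
By (6), these identities read
$$\kappa[W_t]=\mathbb E_\pi\big[\kappa[Q_t^a]+Z_a^2\big],\tag{7}$$
$$\zeta[W_t]=\mathbb E_\pi\big[\zeta[Q_t^a]+3Z_a\kappa[Q_t^a]+Z_a^3-3pZ_a^2\big].\tag{8}$$

*Tails.* The points $p\pm\sigma$ lie in $[0,1]$, and concavity gives $q_a(p\pm\sigma)\le q_a(p)\pm\sigma q_a'(p)$. Substituting in (3),
$$e^{-w(p\pm\sigma)}\ge e^{-w(p)\mp\sigma w'(p)}\,\mathbb E_\pi e^{\pm Z_a}.$$
By (4), it follows that $\mathbb E_\pi e^{\pm Z_a}\le e^{G(p,p\pm\sigma)}\le e^{2B}$.

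Since $|z|^3\le11e^{|z|/2}$, every real $z$ satisfies $|z|^3\le6Bz^2+11e^{|z|-3B}$. Therefore
$$\mathbb E_\pi Z_a^2\le2e^{2B},\qquad\mathbb E_\pi|Z_a|^3\le6B\,\mathbb E_\pi Z_a^2+22e^{-B}.\tag{9}$$

*All levels.* Define a Markov chain of probability measures, starting from $\mu_0=\nu$. At time $k$, draw an action from the distribution $\pi$ associated with $W_{t-k}$ and $\mu_k$, and let $Z_k$ be the corresponding value of $Z_a$. If the action is a query $x$, move to $\mu_k^{x,y}/|\mu_k^{x,y}|$ with probability $|\mu_k^{x,y}|$.

Stop after an output, at time $t$, or as soon as $p_k=\mu_k(f(i)=1)$ is $0$ or $1$. Put $\kappa_k=\kappa[W_{t-k}](\mu_k)$ and $\zeta_k=\zeta[W_{t-k}](\mu_k)$. Once the chain has stopped, set $\kappa_k$, $\zeta_k$ and $Z_k$ to zero.

Restriction to $\{f(x)=y\}$ commutes with multiplying the part $\{f(i)=1\}$ by $\lambda$, and linear terms have no second or third derivative. Hence, given the state and the action $a$, the conditional means of $\kappa_{k+1}$ and $\zeta_{k+1}$ are $\kappa[Q_{t-k}^a](\mu_k)$ and $\zeta[Q_{t-k}^a](\mu_k)$.

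Write $\mathbb E_k$ for expectation given the history before the $k$th action. Then (7) says that $\kappa_k=\mathbb E_k[\kappa_{k+1}+Z_k^2]$. Summing (7) and (8) over $0\le k<t$ gives
$$\kappa_0=\mathbb E\sum_kZ_k^2,\qquad\zeta_0=\mathbb E\sum_k\big(3Z_k\kappa_{k+1}+Z_k^3-3p_kZ_k^2\big).\tag{10}$$
The first identity and (9) show that $\kappa_*\le2Te^{2B}<\infty$.

We bound the three terms of $\zeta_0$ in absolute value. The last contributes at most $3\kappa_0$. The second contributes at most $6B\kappa_0+1$ by (9), since $22Te^{-B}\le11e^{-b}\le1$.

For the first, let $\Delta_k=\kappa_{k+1}-\mathbb E_k\kappa_{k+1}$. Then
$$\mathbb E_k\Delta_k^2=\mathbb E_k\kappa_{k+1}^2-\big(\kappa_k-\mathbb E_kZ_k^2\big)^2\le\mathbb E_k\kappa_{k+1}^2-\kappa_k^2+2\kappa_*\mathbb E_kZ_k^2.$$
The squares telescope, so $\mathbb E\sum_k\Delta_k^2\le2\kappa_*\kappa_0$. Since $\mathbb E_kZ_k=0$, the Cauchy–Schwarz inequality gives
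$$\Big|\mathbb E\sum_kZ_k\kappa_{k+1}\Big|=\Big|\mathbb E\sum_kZ_k\Delta_k\Big|\le\kappa_0\sqrt{2\kappa_*}.$$
Adding the three bounds proves the lemma. $\square$

**Lemma 4.** $\kappa_*\le52B^2$.

*Proof.* On any segment and for any $t\le T$, (6) gives $g(s)=\kappa[W_t](\nu_p)$ and
$$g'(s)=\zeta[W_t](\nu_p)+(2-p)\,g(s).$$
By Lemma 3, $|g'|\le A(g+1)$ with $A=3\sqrt{2\kappa_*}+6B+5$. Thus $g(s+z)+1\ge(g(s)+1)e^{-Az}$ for $z\ge0$. Inserting this in (5),
$$\frac{g(s)+1}{A+1}\le B+1.$$
Take the supremum over segments, over $s$ and over $t$. The number $x=\sqrt{\kappa_*}/(B+1)$ is finite and satisfies $x^2\le3\sqrt2\,x+6$, so $x^2\le29$. Since $B\ge3$, we have $29(B+1)^2\le52B^2$. $\square$

**The effect of one observation.**

**Lemma 5.** *Let $f\sim\nu$, and let $\nu'$ be the posterior after a sample from $P_{f(i)}$. Then*
$$W_T(\nu)-\mathbb EW_T(\nu')\le624B^2H^2(P_0,P_1).$$

*Proof.* If $f(i)$ is constant under $\nu$, the posterior does not move. Otherwise $\nu=\nu_p$ with $0<p<1$. Let $P=pP_1+(1-p)P_0$. The outcome $y$ leads to $\nu_{p_y}$, where
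$$\xi_y:=\frac{p_y-p}{\sigma}=\frac{P_1(y)-P_0(y)}{P(y)}.$$
The mean of $p_y$ is $p$, so the left side of the claim equals $\sum_yP(y)G(p,p_y)$. Put $d_y=(\sqrt{P_1(y)}-\sqrt{P_0(y)})^2$.

Suppose that $P_1(y)/P_0(y)\in[1/2,2]$. Then $r(1-r)\ge\sigma/2$ for $r$ between $p$ and $p_y$, so Taylor's formula gives $G(p,p_y)\le2\kappa_*\xi_y^2$. Also $P(y)\xi_y^2\le(1+\sqrt2)^2d_y\le6d_y$. The term is therefore at most $12\kappa_*d_y\le624B^2d_y$.

For any other $y$, (4) bounds the term by
$$B\big(P(y)+|P_1(y)-P_0(y)|\big)\le2B\max\{P_0(y),P_1(y)\}\le\frac{2B\,d_y}{(1-2^{-1/2})^2}\le24B\,d_y.$$
Summing over $y$ completes the proof. $\square$

## 4 Proofs of the main results

**Proof of Theorem 2.** If $T\ge N$, the tree reads every bit and simulates the scheme exactly. Assume that $T<N$, and set
$$b=\max\Big\{3,\ \log2N,\ \sqrt{\log(2|\mathcal O|)/c}\Big\},$$
so that $B\le2b$.

Fix a prior $\nu$ and a loss $\ell$. Run the priced scheme on $f\sim\nu$, and let $\hat o$ be its output and $\hat\nu$ its final posterior. Apply Lemma 5 conditionally at each step. Since $W_T$ is bounded on probability measures and the scheme stops almost surely,
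$$W_T(\nu)\le\mathbb EW_T(\hat\nu)+624B^2c.$$
By Lemma 1, the left side is at least $bT\rho_T(\nu)$, and
$$\mathbb EW_T(\hat\nu)\le\mathbb EQ_T^{\hat o}(\hat\nu)=\log2|\mathcal O|+bT\,\mathbb E\ell(f,\hat o).$$
Consequently
$$\rho_T(\nu)-\mathbb E\ell(f,\hat o)\le\frac1T\Big(\frac{\log2|\mathcal O|}{b}+2496\,bc\Big),\tag{11}$$
and the right side is at most (2).

Now consider a finite zero-sum game. The minimizer chooses a deterministic tree of depth at most $T$. The maximizer chooses $f\in\Omega$ and $E\subseteq\mathcal O$. The payoff is
$$\mathbf 1\{\text{the tree's output on }f\text{ lies in }E\}-\mathbb P_f(\hat o\in E).$$
A mixed strategy of the maximizer defines a prior $\nu$ and a loss $\ell(f,o)=\mathbb P(o\in E\mid f)$. The payoff of a best response is the left side of (11). By the minimax theorem, one randomized tree has payoff at most (2) against every pair $(f,E)$. This is the required bound on total variation. $\square$

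**Proof of Theorem 1.** Assume that $n=n_h(\varepsilon,1/4)$ is finite, and run an optimal scheme under the noise $h_x\equiv h$. Write $d(\cdot\|\cdot)$ for the binary relative entropy.

Suppose that $M\ge2$ members of $\mathcal F$ have pairwise distances greater than $2\varepsilon$. The scheme identifies a uniformly chosen one with probability at least $3/4$. Each label carries at most $d(\frac{1+h}2\|\frac12)\le h^2$ nats, so Fano's inequality gives
$$nh^2\ge d\big(\tfrac34\,\big\|\,\tfrac1M\big)\ge\tfrac16\log M.\tag{12}$$

Hence there is a maximal set $\mathcal O$ with this separation, it is finite, and it is a $2\varepsilon$-cover of $\mathcal F$. If $|\mathcal O|=1$, then $n_1(4\varepsilon,1/3)=0$. Otherwise $c=2nh^2$ satisfies $c\ge(\log2)/3$ and $\log2|\mathcal O|\le6c$.

Replace the output $\hat f$ by its nearest point $\hat o$ in $\mathcal O$. If $\|\hat f-f^*\|\le\varepsilon$, then $\|\hat f-\hat o\|\le3\varepsilon$, and so $\|\hat o-f^*\|\le4\varepsilon$.

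For each fixed pool, the resulting procedure is a priced scheme on $\{0,1\}^N$ with cost at most $c$. Theorem 2 simulates it to within $1/12$ using $T\le Cc\log2N$ clean labels. The simulating distribution solves a finite linear program whose data are measurable in the pool, so it can be chosen measurably. Averaging over the pool, the simulation fails with probability at most $1/4+1/12=1/3$ for every target. $\square$

**Proof of Corollary 1.** Let $\operatorname{noisyR}(\varphi)$ be the infimum of the worst-case expected cost of computing $\varphi$ with error at most $1/3$, when reading a bit with any chosen margin $h$ costs $h^2$. Ben-David and Blais [3] prove that
$$\mathsf R(\varphi\circ\psi)=\Omega\big(\operatorname{noisyR}(\varphi)\,\mathsf R(\psi)\big)$$
for all partial Boolean functions $\varphi$ and $\psi$.

We may assume that $\varphi$ is not constant. An algorithm in their model is a priced scheme with $|\mathcal O|=2$, whose cost $c$ is at most twice its cost in their model.

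We first check that $c=\Omega(1)$. Put the uniform prior on two inputs with different values, and let $p$ be the posterior probability of the first. The mean of $\sqrt{p(1-p)}$ starts at $1/2$ and, by Jensen's inequality, ends at most at $\sqrt2/3$. An observation of price $H^2$ lowers it by at most $H^2/4$.

Theorem 2 now gives a tree with $O(c\log2N)$ queries and error at most $5/12$. A constant number of repetitions yields $\mathsf R(\varphi)=O(\operatorname{noisyR}(\varphi)\log2N)$. $\square$

**Proof of Theorem 3, part (1).** Let $n=n_h(\varepsilon,1/4)$. Simulate each noisy label by a clean one with probability $h$, and by a fair coin otherwise. By Markov's inequality, more than $12hn$ clean labels are used with probability at most $1/12$. This proves the first bound.

The second bound follows the pattern of [14], with the reverse relative entropy argument of [13]. It is trivial if $|\mathcal F|=1$. It is also immediate if $h>1/2$, since noiseless labels have margin $h$. In the remaining case let
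$$\gamma=\min_{\mathcal G\subseteq\mathcal F,\,|\mathcal G|\ge2}\ \max_x\ \min_y\frac{|\{f\in\mathcal G:f(x)=y\}|}{|\mathcal G|}.$$
Greedy splitting of the version space gives $n_1(0,1/3)\le2\gamma^{-1}\log|\mathcal F|$.

Take a minimizing $\mathcal G$, and let $\mathbb Q$ be the law of the transcript when labels are noisy copies of the pointwise majority of $\mathcal G$. At every point, at most a fraction $\gamma$ of $\mathcal G$ disagrees with the majority. Data processing and the chain rule give
$$\tfrac17\le d\big(\tfrac12\,\big\|\,\tfrac34\big)\le\frac1{|\mathcal G|}\sum_{f\in\mathcal G}D(\mathbb Q\|\mathbb P_f)\le\gamma nh\log\frac{1+h}{1-h}\le3\gamma nh^2.$$
By (12), $\log|\mathcal F|\le6nh^2$. Hence $n_1(0,1/3)\le252(nh^2)^2$. $\square$

**Locks and keys.** Parts (2) and (3) share a construction. As in [3], which builds on [7] and on cheat sheets [1], a message is stored at every location that is slightly correlated with a hidden address. We use sparse addresses at many scales. Sparsity lets the addresses have low entropy, so that the message can name the entire target.

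Let $L=\lceil\log m\rceil$, and let $J\ge1$ satisfy $L2^J\le m$. For $1\le j\le J$, put
$$k_j=L2^j,\qquad\gamma_j=\frac{k_j}{2m}\le\frac12,\qquad K_j=200\,m2^j.$$
Thus $\gamma_jK_j=100L4^j$.

An *address* is a bit array $a=(a_{j,i})$ with $j\le J$ and $i\le K_j$. A *key* $y\in\{\pm1\}^{K_j}$ *opens lock $j$* if
$$\sum_iy_i(a_{j,i}-\gamma_j)\ge50k_j.\tag{13}$$
The instance space contains the address points $(j,i)$ and the cells $(j,y,r)$ with $r\in[D]$. For an address $a$ and a message $z\in\{0,1\}^D$, define
$$f_{a,z}(j,i)=a_{j,i},\qquad f_{a,z}(j,y,r)=z_r\cdot\mathbf 1\{y\text{ opens lock }j\}.$$

**Lemma 6.** *Under margin $h$, there is a scheme that recovers $z$ with probability at least $3/4$, for every $(a,z)$, using*
$$O\Big(\frac mh+\frac{m2^{-J}+D\log2D}{h^2}\Big)\ \text{labels}.$$

*Proof.* Suppose that $h\ge2^{-J}$, and take the least $j\ge1$ with $2^{-j}\le h$. Request each of the $K_j\le400m/h$ address points of lock $j$ once. Use the labels, written as signs, as a key.

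Let $S=\sum_i|a_{j,i}-\gamma_j|$, so that $S\ge100L4^j$. The sum in (13) has mean at least $2^{-j}S\ge100k_j$ and variance at most $S$. By Chebyshev's inequality, the key fails with probability at most $4^{j+1}/S\le1/25$.

If $h<2^{-J}$, use lock $J$ and first raise the margin to $2^{-J}$ by taking the majority of $O(4^{-J}/h^2)$ labels at each address point. This takes $O(m2^{-J}/h^2)$ labels.

Finally, read each of the $D$ cells of the key by a majority of $O(\log(2D)/h^2)$ labels. $\square$

For the lower bounds, fix a deterministic noiseless scheme that makes at most $m$ queries and repeats none. In its *blind run*, address queries are answered correctly and all other queries are answered $0$. The run is aborted once it has seen $k_j$ ones in some lock $j$.

A *state* is an answer sequence that can occur in the blind run. With $k=\sum_jk_j$, there are at most $(m+1)^{k+1}$ states. Each state is reached exactly when $a$ agrees with a certain partial assignment. We define two kinds of *bad event*:

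- For an aborted state, the event that it is reached.
- For any other state whose next query is a cell $(j,y,r)$, the event that it is reached and $y$ opens lock $j$.

Let $\mu$ be the law under which the bits $a_{j,i}$ are independent with means $\gamma_j$.

**Lemma 7.** *The sum of the $\mu$-probabilities of the bad events is $o(1)$ as $m\to\infty$, uniformly over schemes.*

*Proof.* The number of ones seen in lock $j$ is dominated by a binomial variable of mean $k_j/2$. By the Chernoff bound, the aborted states contribute at most $\sum_je^{-k_j/6}=o(1)$.

Condition on reaching any other state. The bits already read contribute at most $k_j+\gamma_jm\le2k_j$ to (13). The remaining terms are independent, centered and bounded by $1$, with total variance at most $100L4^j$. By Bernstein's inequality, they sum to $48k_j$ or more with probability at most
$$\exp\Big(-\frac{(48k_j)^2}{2(100L4^j+16k_j)}\Big)\le m^{-10}.$$
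A run makes at most $m$ queries, so these states contribute at most $m^{-9}$. $\square$

**Proof of Theorem 3, part (2).** Take $J=\lfloor\log_2(m/L)\rfloor$ and $D=\lceil\log_2(10m)\rceil$. Add a point $v$ for each $v\in\{0,1\}^D$, and set $f_{a,z}(v)=\mathbf 1\{v=z\}$. Let $\Pi$ be uniform on the added points, and let $\mathcal F$ consist of all the functions $f_{a,z}$.

The full pool has $\log N=O(K_J)=O(m^2)$. Recovering $z$ gives zero error, so Lemma 6 proves the upper bound.

Since $\varepsilon<2^{-D}$, an $\varepsilon$-accurate output determines $z$. Draw $a\sim\mu$, and draw $z$ uniformly and independently. The blind run is independent of $z$. It therefore queries the point $z$, or ends by naming $z$, with probability at most $(m+1)2^{-D}$.

The true run coincides with the blind run unless the latter queries $z$ or a bad event occurs. By Lemma 7, the success probability is at most $1/10+o(1)$. Averaging extends this bound to randomized schemes. $\square$

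**Proof of Theorem 3, part (3).** Take $J=\lceil\frac12\log_2m\rceil$, so that $k=O(\sqrt m\log m)$, and let
$$D=\lceil3(k+2)\log_2(m+1)\rceil=O(\sqrt m\log^2m).$$
Draw addresses $a(z)\sim\mu$ independently for $z\in\{0,1\}^D$.

Consider all events of the form "$a$ agrees with a given partial assignment", alone or intersected with "a given key opens its lock". There are at most $12^K$ of them, where $K=\sum_jK_j=O(m^{3/2})$. By Hoeffding's inequality, with probability at least $1-2\cdot12^K\exp(-2\cdot2^{D/3})>0$, the frequency of each such event among the $a(z)$ is within $2^{-D/3}$ of its $\mu$-probability. Fix such a choice.

Let $\mathcal F=\{f_{a(z),z}:z\in\{0,1\}^D\}$, and let $\Pi$ be uniform on the instance space. The functions are distinct, because the key $y_i=2a_{j,i}-1$ always opens lock $j$. Since $z$ determines the target, Lemma 6 gives the upper bound.

For the lower bound, draw $z$ uniformly and fix a deterministic noiseless scheme with at most $m$ queries. By Lemma 7, some bad event occurs with probability at most
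$$o(1)+(m+1)^{k+1}2^{-D/3}=o(1).$$
Otherwise the true run is the blind run. The blind run has at most $(m+1)^{k+1}$ possible outputs, so it is correct with probability at most $(m+1)^{k+1}2^{-D}=o(1)$. Hence $n_1(0,1/3)>m$. $\square$
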